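\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\P{\mathbb{P}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\cO{\mathcal{O}}
\def\poly{\operatorname{poly}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Polynomial Optimization in Time Linear in the Algebraic Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The algebraic degree $\delta$ of a polynomial optimization problem with prescribed positive multi-degrees is its generic number of complex critical points. We give a randomized homotopy algorithm that approximates and certifies all critical points of any instance with $\delta>0$ nondegenerate ones. It uses $\delta\, b^{O(1)}$ bit operations and evaluations of the input, where $b$ bounds the dimension, degrees, bit length, precision and the logarithm of the condition number. On a compact feasible set with well-conditioned constraints, the global minimum of every objective function, degenerate or not, is approximated at the same cost. The exponent of $\delta$ is optimal when the input is accessed by evaluation. For explicit input it is optimal under the randomized strong exponential time hypothesis.
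\end{abstract}

\maketitle

\section{Introduction}

We are concerned with the cost of solving, to global optimality, the problem
\begin{equation}\label{eq:pop}
\begin{gathered}
\operatorname{minimize}\ f_0(x),\quad x\in\R^n,\\
\text{subject to } f_1(x)=\cdots=f_m(x)=0 .
\end{gathered}
\end{equation}
The variables come in $k$ groups $(x_{i,1},\dots,x_{i,n_i})$, and $f_j$ has degree at most $d_{j,i}\ge1$ in the $i$-th group. Ordinary degrees correspond to $k=1$. By a \emph{critical point} we mean a zero $z=(x,\lambda)\in\C^{n+m}$ of the Lagrange system
\[
F=\nabla_{x,\lambda}\,(f_0+\lambda_1f_1+\dots+\lambda_mf_m).
\]
The generic number $\delta$ of critical points is the \emph{algebraic degree}. Nie and Ranestad \cite{NR} found it for $k=1$, and Rose \cite{Ro} for all $k$. With $a_j=\sum_i d_{j,i}Y_i$,
\begin{equation}\label{eq:delta}
\delta=\text{the coefficient of } Y_1^{n_1}\cdots Y_k^{n_k}\text{ in }\quad a_1\cdots a_m\,\frac{\prod_{i=1}^k(1-Y_i)^{n_i}}{\prod_{j=0}^m(1-a_j)} .
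\end{equation}

\begin{example}[$k=1$, $m=n/2$]
For a quartic objective function and quadratic constraints, $\delta=\sum_{p\le n/2}\binom np2^{n-p}<3^n$. The B\'ezout number of $F$ is $3^n2^{n/2}$, and its bihomogeneous B\'ezout number in $(x,\lambda)$ is $\binom n{n/2}6^{n/2}$. Both exceed $\delta$ by an exponential factor.
\end{example}

The number $\delta$ is commonly described as a measure of the complexity of \eqref{eq:pop}. Rose \cite{Ro} uses it to certify that a numerical computation has found every critical point, and asks for a way to make \eqref{eq:delta} effective through homotopy continuation. We show that $\delta$ bounds the running time, with exponent one. Let $b$ bound the dimension, the degrees, the bit length of the coefficients and the number of bits requested. We count bit operations and evaluations of the $f_j$. All algorithms are randomized and use working memory $b^{O(1)}$.
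\begin{itemize}
\item If $F$ has $\delta>0$ nondegenerate zeros and condition number at most $2^b$, then all critical points can be approximated and certified with $\delta\,b^{O(1)}$ operations (Theorem~\ref{thm:main}).
\item If the real feasible set is compact and the constraints have condition at most $2^b$, then the global minimum of any objective function can be approximated with $\delta\,b^{O(1)}$ operations (Theorem~\ref{thm:global}). Arbitrary inequalities that stay bounded when relaxed are also covered, with approximate feasibility and with the cost summed over active sets (Theorem~\ref{thm:ineq}).
\item The exponent of $\delta$ in Theorem~\ref{thm:global} cannot be lowered in this model. For explicit input the same is true under the randomized strong exponential time hypothesis (Proposition~\ref{prop:lower}).
\end{itemize}

The earlier worst-case bounds for critical point methods that we know of are at least quadratic in a root count. The general bound is $d^{O(n)}$ \cite{BPR}, and Gr\"obner bases for generic instances are analysed in \cite{Sp}. For linear objective functions and under genericity assumptions, Safey El Din and Schost \cite{SS} obtain a bit complexity that is essentially quadratic in a bihomogeneous B\'ezout number. Symbolic homotopies are polynomial in determinantal bounds \cite{HSSV} and extend to degenerate problems \cite{JP}. These methods return exact algebraic descriptions, whereas ours returns approximations. On the numerical side, Lindberg, Monin and Rose extend the count to sparse problems \cite{LMRa} and construct optimal start systems for a linear objective function with one constraint \cite{LMRb}. They do not bound the cost of following the paths. Beltr\'an and Pardo \cite{BP} find all zeros of a dense system in time nearly linear in the B\'ezout number, on average over complex Gaussian input. Real Lagrange systems have measure zero in that model.

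Our proof charges the steps of a path tracker to the branch points and poles of the solution curve. There are only $\delta\,b^{O(1)}$ of these, and each one slows down only the paths that meet at it. In one variable, an accounting of this kind appears in \cite{KMS}. Choosing the step from the nearest singularity is the principle of \cite{TVV}, and certifying steps with Taylor expansions follows \cite{vdH,GL}.

In Section~\ref{sec:equations} we view $F$ as a section of a vector bundle. Section~\ref{sec:start} constructs a section with $\delta$ explicit zeros. In Section~\ref{sec:steps} we analyse a random homotopy between the two, and Section~\ref{sec:computing} turns this into the algorithm. Section~\ref{sec:global} treats global minimization and the lower bound.

\section{Critical point equations}\label{sec:equations}

Fix an integer $b\ge2$. An instance $f=(f_0,\dots,f_m)$ has \emph{size at most $b$} if $n$, $m$ and all sums $\sum_id_{j,i}$ are at most $b$, and if the coefficients are rational, of absolute value at most $2^b$, with a common denominator at most $2^b$. We write $\poly$ for a quantity bounded by $b^{O(1)}$, and call a quantity \emph{moderate} if it is bounded by $2^{\poly}$. All implied constants are absolute and effective. Moderate parameters are fixed one after another, each large in terms of the earlier ones. Note that $\delta$ is moderate. Logarithms are to base two.

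An \emph{operation} is a bit operation, or an exact evaluation of one $f_j$ at a point of $\Q(\sqrt{-1})^n$ of bit length $\poly$. For a polynomial given by its terms, an evaluation costs $\poly$ bit operations per term. First and second derivatives of the $f_j$, and their compositions with univariate polynomials of degree and bit length $\poly$, are obtained by interpolation with $\poly$ operations.

We use the maximum norm and its operator norm. A zero $z$ of a square system $H$ is \emph{$R$-regular} if $|z|\le R$ and $\|DH(z)^{-1}\|\le R$. The instance $f$ is \emph{$R$-regular} if $F$ has $\delta$ distinct $R$-regular zeros. The least such $R$ is the condition number meant in the introduction.

Put $\nu=n+m$. Number the variables $x_{i,l}$ by $r=1,\dots,n$, and let $i(r)$ be the group of the $r$-th variable. Introduce homogenizing variables $x_{i,0}$ and $\lambda_0$. Give $x_{i,l}$ the degree $Y_i$ and $\lambda_j$ the degree $\xi-a_j$. These are homogeneous coordinates on a $\P^m$-bundle $P$ over $\P^{n_1}\times\dots\times\P^{n_k}$, and we read $Y_i$ and $\xi$ as divisor classes on $P$. Set
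\[
L_r=\xi-Y_{i(r)}\quad(1\le r\le n),\qquad L_{n+j}=a_j\quad(1\le j\le m),\qquad \cE=\bigoplus_{r=1}^\nu\cO(L_r).
\]
A section of $\cE$ is a system
\[
H_r=\sum_{j=0}^m\lambda_jh_{r,j}(x),\qquad H_{n+j}=h_j(x),
\]
where $h_{r,j}$ has multi-degree $d_j-e_{i(r)}$, $h_j$ has multi-degree $d_j$, and $e_i$ is the $i$-th unit vector. The homogenization of $F$ is such a section.

For an integer $c\ge0$ let $\ell_{i,c}=x_{i,0}+cx_{i,1}+\dots+c^{n_i}x_{i,n_i}$, and abbreviate $\ell_c^{\,d}=\prod_i\ell_{i,c}^{d_i}$. Each pair $\alpha=(c,j)$ with $0\le c\le n$ and $0\le j\le m$ defines a chart
\[
P_\alpha=\{\ell_{1,c}=\dots=\ell_{k,c}=\lambda_j=1\}\cong\C^\nu .
\]
Its coordinates are the $x_{i,l}$ with $l\ge1$ and the remaining multipliers. The \emph{standard chart} $P_{(0,0)}$ is the original space $\C^\nu$.

\begin{lemma}\label{lem:cover}
There are polydiscs $B_\alpha\subset P_\alpha$ of moderate radius, centred at the origin, that cover $P$.
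\end{lemma}
\begin{proof}
Scale a point so that $\max_l|x_{i,l}|=1$ for all $i$. By Lagrange interpolation there is a moderate $M$ such that $|\ell_{i,c}|<1/M$ for at most $n_i$ values $c\in\{0,\dots,n\}$. Hence some $c$ satisfies $|\ell_{i,c}|\ge1/M$ for all $i$. Rescale to $\ell_{i,c}=1$, and then divide $\lambda$ by its largest entry.
\end{proof}

For $\alpha=(c,j)$, the sections $w_{\alpha,r}=\lambda_j\ell_c^{\,d_j-e_{i(r)}}$ for $r\le n$ and $w_{\alpha,n+j'}=\ell_c^{\,d_{j'}}$ equal $1$ on $P_\alpha$. So $\cE$ is globally generated, and $L_r$, $Y_i$ and $\xi$ are nef. The $\lambda_j$ have no common zero, which gives $\prod_{j=0}^m(\xi-a_j)=0$. Therefore $\xi^{m+p}$ pushes forward to the degree $p$ part of $\prod_j(1-a_j)^{-1}$. Comparing with \eqref{eq:delta} we get
\begin{equation}\label{eq:top}
L_1\cdots L_\nu=\delta .
\end{equation}
A section whose zeros on $P$ are all nondegenerate thus has exactly $\delta$ of them. By Bertini's theorem this applies to a general section.

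\begin{lemma}\label{lem:complete}
Let $\delta>0$. A section of $\cE$ with $\delta$ distinct nondegenerate zeros has no other zero on $P$.
\end{lemma}
\begin{proof}
The pairs $(H,p)$ with $H(p)=0$ form a vector bundle over $P$, hence an irreducible variety. The pairs with $H$ general form a nonempty Zariski open subset, which is dense in the Euclidean topology. Suppose that the given section had a further zero $p$. Then a nearby general section would have a zero near $p$ and also $\delta$ zeros near the nondegenerate ones, which is too many.
\end{proof}

In particular, for a regular instance with $\delta>0$ there is no zero with $\lambda_0=0$. The constraints then have independent gradients at all feasible points, and every local minimizer comes from a critical point.

The next inequality is the reason why no root count larger than $\delta$ enters the running time.

\begin{lemma}\label{lem:compare}
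Let $\delta>0$ and $\Gamma_r=\prod_{r'\ne r}L_{r'}$. Then $Y_i\,\Gamma_r\le\nu\delta$ for all $i$ and $r$.
\end{lemma}
\begin{proof}
An effective divisor meets a product of nef classes nonnegatively. So $Y_i\Gamma_r\le\delta$ whenever $L_r-Y_i$ is effective. This is so for $r>n$. Since $\xi-a_j$ is effective, it is also so for $r\le n$ if $d_j-e_{i(r)}-e_i\ge0$ for some $j$.

In the remaining case $i=i(r)$ and $d_{j,i}=1$ for all $j$. Then $P=\P^{n_i}\times P'$, and $\xi'=\xi-Y_i$ comes from $P'$. The $n_i$ equations that belong to group $i$ have class $\xi'$. The other $\nu-n_i$ equations have classes $Y_i+L'_s$ with $L'_s$ nef on $P'$. Each difference $\xi'-L'_s$ is effective, being some $Y_{i'}$ or some $\xi-a_j$. Let $E_p$ be the $p$-th elementary symmetric polynomial in the $L'_s$, and put $q=\nu-2n_i$. We have $q\ge0$ because $\delta>0$. On $P'$ we obtain $\delta=(\xi')^{n_i}E_q$ and
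\[
Y_i\Gamma_r=(\xi')^{n_i-1}E_{q+1}\le\sum_sL'_s\,(\xi')^{n_i-1}E_q\le\nu\delta.\qedhere
\]
\end{proof}

We use the following standard contraction criterion, a relative of the Krawczyk test in \cite{BRT}.

\begin{lemma}\label{lem:newton}
Let $R,M\ge1$ and $\eta=1/(4RM)$. Let $\Phi$ be a square polynomial system whose derivative is $M$-Lipschitz on $|z|\le R+1$. Suppose that a point $y$ and a matrix $A$ satisfy
\begin{equation}\label{eq:test}
|y|\le R,\qquad\|A\|\le R,\qquad\|I-A\,D\Phi(y)\|\le\tfrac14,\qquad|\Phi(y)|\le\frac{\eta}{2R}.
\end{equation}
Then $\Phi$ has exactly one zero $z$ with $|z-y|\le\eta$. It is $2R$-regular, and $|z-y|\le2R|\Phi(y)|$. It depends holomorphically on parameters if $\Phi$, $y$ and $A$ do.
\end{lemma}
\begin{proof}
On the ball $|z-y|\le\eta$ we have $\|I-A\,D\Phi(z)\|\le\frac12$. The map $z\mapsto z-A\Phi(z)$ is therefore a $\frac12$-contraction of this ball into itself, and its iterates converge uniformly.
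\end{proof}

We say that $(y,A)$ \emph{represents} $z$. For our systems, and for moderate $R$, the rounded iteration gives any polynomial number of bits of $z$ with $\poly$ operations. The lemma also shows that an $R$-regular zero has distance more than $\eta$ from all other zeros.

\section{Start systems}\label{sec:start}

Let $m\le n$. For $1\le j\le m$ let $g_j$ be a product of linear forms $\ell_{i,c}$ of multi-degree $d_j$. For $1\le r\le n$ and $0\le j\le m$ let $g_{r,j}$ be such a product of multi-degree $d_j-e_{i(r)}$. We use a different positive integer $c\le\poly$ for every factor. For a large integer $K$ define a section $G$ of $\cE$ by
\[
G_r=\sum_{j=0}^mK^{rj}\lambda_j\,g_{r,j}(x),\qquad G_{n+j}=g_j(x).
\]
This combines linear products of Vandermonde type, as in \cite{SS}, with a polyhedral degeneration \cite{HS} of the multipliers.

A \emph{label} $\omega$ consists of two choices. First choose indices $1\le r_1<\dots<r_m\le n$. For each of the other indices $r\le n$ put $j(r)=\#\{j:r_j<r\}$. Then choose one factor from each of the $n$ products $g_1,\dots,g_m$ and $g_{r,j(r)}$, so that exactly $n_i$ chosen factors belong to group $i$.

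\begin{lemma}\label{lem:labels}
There are $\delta$ labels. They can be listed with $(\delta+1)\poly$ operations and memory $\poly$.
\end{lemma}
\begin{proof}
Expand $L_1\cdots L_n$ from left to right. Write the current factor as $(\xi-a_j)+(a_j-Y_{i(r)})$, where $j$ counts how often the first summand has been selected so far. A term with $m+1$ such selections vanishes, and a term with fewer than $m$ pushes forward to zero. So the pushforward of $L_1\cdots L_\nu$ is
\[
a_1\cdots a_m\sum_{r_1<\dots<r_m}\ \prod_{r\notin\{r_1,\dots,r_m\}}\bigl(a_{j(r)}-Y_{i(r)}\bigr).
\]
Its coefficient of $Y_1^{n_1}\cdots Y_k^{n_k}$ counts the labels, and it equals $\delta$ by \eqref{eq:top}.

For a depth-first listing it suffices to decide in polynomial time whether a partial choice can be completed. Once the $r_j$ are fixed, this is a bipartite matching problem. Each product misses at most one group. By Hall's theorem, the $r_j$ therefore admit a label if and only if, for each $i$, at most $n-n_i$ products miss group $i$. Those products are the $g_{r,j(r)}$ with $i(r)=i$ and $d_{j(r),i}=1$, so there are at most $n_i$ of them. The condition can only fail if $n_i>n/2$, which holds for at most one $i$. For that $i$, dynamic programming over the pairs $(r,j)$ gives the least number of such products among all completions of an initial segment of $r_1,\dots,r_m$.
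\end{proof}

\begin{proposition}\label{prop:start}
For a suitable moderate $K$ and a moderate $R$, the system $G$ has $\delta$ distinct $R$-regular zeros in $\C^\nu$, one for each label. Given the label, a pair representing the zero can be computed with $\poly$ operations.
\end{proposition}
\begin{proof}
Fix $\omega$ and work in the standard chart. Define $x^\omega$ by the identities
\[
1+\sum_{l=1}^{n_i}x^\omega_{i,l}Z^l=\prod_c(1-Z/c),
\]
where $c$ runs over the chosen factors $\ell_{i,c}$ of group $i$. The chosen factors vanish at $x^\omega$, and no other factor does. In particular $x^\omega$ determines $\omega$.

Substitute $\lambda_j=K^{-(r_1+\dots+r_j)}\mu_j$, with $\mu_0=1$. The $j$-th term of $G_r$ now carries $K$ to the power $\sum_{p\le j}(r-r_p)$. For $r=r_j$ this exponent is largest exactly at $j-1$ and $j$. For the other $r$ it is largest exactly at $j(r)$. After dividing each equation by its largest power of $K$, the system becomes
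\[
g_j(x),\qquad\mu_{j(r)}\,g_{r,j(r)}(x),\qquad\mu_{j-1}\,g_{r_j,j-1}(x)+\mu_j\,g_{r_j,j}(x),
\]
up to terms with negative powers of $K$.

The first two families vanish at $x^\omega$. The third then determines nonzero values $\mu_1,\dots,\mu_m$ recursively. At this point the Jacobian of the displayed system is block triangular. One diagonal block consists of nonzero multiples of the gradients of the chosen factors, which are independent by Vandermonde's determinant. The other is triangular with nonzero diagonal entries $g_{r_j,j}(x^\omega)$.

The point and the inverse Jacobian are rational, have bit length $\poly$, and do not depend on $K$. So Lemma~\ref{lem:newton} applies for a large moderate $K$. It gives a zero of the rescaled system within distance $M/K$, where $M$ is moderate and independent of $K$. The distances between different $x^\omega$ have moderate inverses, so these zeros are distinct for large moderate $K$. Undoing the scaling changes all bounds by a factor of at most $K^{\poly}$, and the iteration of Lemma~\ref{lem:newton} supplies the precision needed.
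\end{proof}

\begin{example}
Take $n_1=n_2=2$, a bilinear objective function and two biquadratic constraints. The choices $(r_1,r_2)=(1,2),(1,3),(1,4),(2,3),(2,4),(3,4)$ carry $52$, $56$, $56$, $20$, $20$ and $4$ labels. Their sum is the degree $208$ computed in \cite{Ro}.
\end{example}

\section{Counting steps}\label{sec:steps}

In this section $\delta>0$, and $f$ is a $2^b$-regular instance of size at most $b$. We join $G$ to $F$ by
\begin{equation}\label{eq:homotopy}
H_t=(1-t)G+tF+t(1-t)U,\qquad U_r=\sum_\alpha u_{\alpha,r}\,w_{\alpha,r}.
\end{equation}
The $u_{\alpha,r}$ are independent and uniform in the unit square $[0,1]+\sqrt{-1}\,[0,1]$. They will be truncated at the end of the section.

Let $T$ be the class of a point of $\P^1$. Then $H$ is a section of $\bigoplus_r\cO(L_r+2T)$ on $P\times\P^1$. Almost surely it is transversal to the zero section. Over $\P^1\setminus\{0,1\}$ this follows from Sard's theorem, because the $w_{\alpha,r}$ generate $\cE$. Over $0$ and $1$ it follows from Lemma~\ref{lem:complete}. We assume transversality from now on, so the zero set is a smooth projective curve.

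Let $C$ be the union of its components on which $t$ is not constant. The map $t\colon C\to\P^1$ has degree $\delta$, and each component of $C$ contains a zero of $G$ over $t=0$. Let $S\subset C$ consist of the ramification points of $t$ and the points where $\lambda_0x_{1,0}\cdots x_{k,0}=0$. Over a finite value of $t$, the points of $C\setminus S$ are exactly the nondegenerate zeros of $H_t$ in $\C^\nu$. Write $e(s)\ge1$ for the ramification index at $s\in S$.

\begin{lemma}\label{lem:branch}
We have $\sum_{s\in S}e(s)\le\delta\poly$.
\end{lemma}
\begin{proof}
Clearly $T\cdot C=\delta$. As $Y_i$ is nef, Lemma~\ref{lem:compare} gives
\[
0\le Y_i\cdot C\le Y_i\prod_r(L_r+2T)=2\sum_rY_i\Gamma_r\le2\nu^2\delta .
\]
To bound $\xi\cdot C$, consider a component $C'$. At a point of $C'$ over $t=0$ the Jacobian is invertible. So we can pick $m$ of the equations $\sum_j\lambda_jh_{r,j}(x,t)=0$ whose coefficient matrix has rank $m$ there. Let $\Delta_j$ be the signed minor of this matrix that omits column $j$. On $C'$ the vector $(\Delta_j)$ is proportional to $(\lambda_j)$. Hence the quotients $\Delta_j/\lambda_j$ glue to a nonzero holomorphic section on $C'$ of class
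\[
a_0+\dots+a_m-\sum_rY_{i(r)}+2mT-\xi,
\]
where $r$ runs over the chosen equations. It follows that $0\le\xi\cdot C'\le(a_0+\dots+a_m+2mT)\cdot C'$, and therefore $\xi\cdot C\le\delta\poly$.

By adjunction, the ramification divisor has class $K_P+\sum_rL_r+2\nu T$, where $K_P=-\sum_i(n_i+1)Y_i-\sum_j(\xi-a_j)$. The divisor $\lambda_0x_{1,0}\cdots x_{k,0}=0$ has class $\xi-a_0+\sum_iY_i$ and contains no component of $C$. Both have degree at most $\delta\poly$ on $C$. This bounds both $\sum_s(e(s)-1)$ and $|S|$.
\end{proof}

For $q\in C\setminus S$ with $t(q)$ finite, let $\rho(q)$ be the largest $\rho\le1$ such that the branch of $C$ through $q$ extends over the open disc of radius $\rho$ about $t(q)$ without meeting $S$.

\begin{lemma}\label{lem:radius}
For $t_0\in\C\setminus t(S)$ we have
\[
\sum_{q\in C,\ t(q)=t_0}\frac1{\rho(q)}\le\delta+\sum_{s\in S,\ t(s)\ne\infty}\frac{e(s)}{|t_0-t(s)|}.
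\]
\end{lemma}
\begin{proof}
The points with $\rho(q)=1$ contribute at most $\delta$. Let $\rho(q)<1$. By the local normal form of the finite map $t$, the branch extends continuously to the closed disc. Some boundary value $s$ lies in $S$, since otherwise the disc could be enlarged. Then $\rho(q)=|t_0-t(s)|$, and the segment from $t_0$ to $t(s)$ lifts to a path from $q$ to $s$. Such lifts avoid ramification points before their ends, so lifts from different points $q$ are disjoint before their ends. At most $e(s)$ of them can arrive at $s$.
\end{proof}

A large radius is only useful if the branch can be computed with few bits. To control this, let $\kappa(t)\in[1,\infty]$ be the supremum of $1$, $|z|$ and $|\det DH_t(z)|^{-1}$ over all zeros $z\in\C^\nu$ of $H_t$.

\begin{lemma}\label{lem:tail}
Let $1/\varepsilon$ be moderate. There is $\beta\le\poly$ such that, with probability at least $7/8$,
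\[
\int_{|t|\le2}\max\{\log\kappa(t)-\beta,\,0\}\;d\mathrm{area}(t)\le\varepsilon^2 .
\]
\end{lemma}
\begin{proof}
Fix $t\ne0,1$ with $|t|\le2$, and let $0<h<1$. Fix a chart $\alpha$ and condition on all random coefficients except $u_\alpha=(u_{\alpha,r})_r$. In this chart $H_t=\Phi+t(1-t)u_\alpha$, where $\Phi$ does not depend on $u_\alpha$ and has moderate coefficients. Let $Z\subset B_\alpha$ be the set on which one of $\det D\Phi,\lambda_0,x_{1,0},\dots,x_{k,0}$ has absolute value at most $h$. Each of the last $k+1$ functions is either the constant $1$ or a nonconstant affine function with integer coefficients. By the area formula,
\[
\operatorname{vol}\Phi(Z)\le\int_Z|\det D\Phi|^2\le Mh^2
\]
with $M$ moderate. Enlarge $M$ to account for all charts. The probability that $H_t$ has a zero in one of the sets $Z$ is then at most
\[
\min\Bigl\{1,\frac{Mh^2}{|t(1-t)|^{2\nu}}\Bigr\}\le\frac{Mh^{1/\nu}}{|t(1-t)|}.
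\]

Suppose that there is no such zero. By Lemma~\ref{lem:cover}, each zero lies in some $B_\alpha\setminus Z$. Passing to the standard chart multiplies the homogeneous coordinates, the equations and the Jacobian determinant at a zero by signed Laurent monomials of degree $\poly$ in $\lambda_0,x_{1,0},\dots,x_{k,0}$. Hence $\log\kappa(t)\le(1+\log(1/h))\poly$.

The function $|t(1-t)|^{-1}$ is integrable on the disc. So there is $p\le\poly$ with
\[
\int_{|t|\le2}\Pr[\log\kappa(t)>\beta]\;d\mathrm{area}(t)\le2^{p-\beta/p}\qquad\text{for all }\beta\ge p .
\]
Integrating in $\beta$, the expectation of the integral in the lemma is at most $2p\,2^{p-\beta/p}$. Now apply Markov's inequality.
\end{proof}

Let $\gamma$ be the path made of the two segments from $0$ to $\frac12+\theta\sqrt{-1}$ and from there to $1$. Here $\theta$ is uniform on a dyadic grid in $[0,\frac12)$ and independent of $U$.

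\begin{proposition}\label{prop:steps}
There are moderate $R$ and $1/\varepsilon$ with the following property. Draw $\theta$ and the $u_{\alpha,r}$ with a suitable polynomial number of bits. Then, with probability at least $3/4$, each zero of $G$ continues along $\gamma$ to a path $z_\omega(t)$ of zeros of $H_t$, and there are functions $\rho_\omega\colon\gamma\to[\varepsilon,1]$, $1$-Lipschitz on each segment, such that:
\begin{enumerate}
\item[(a)] the germ of $z_\omega$ at $t$ extends to a holomorphic family of $R$-regular zeros on the open disc of radius $\rho_\omega(t)$;
\item[(b)] $\displaystyle\sum_\omega\int_\gamma\frac{|dt|}{\rho_\omega(t)}\le\delta\poly$.
\end{enumerate}
\end{proposition}
\begin{proof}
First let the $u_{\alpha,r}$ be continuous, as above. By Lemma~\ref{lem:newton} there is a moderate $1/\varepsilon_0$, independent of $U$, such that $H_t$ has $\delta$ nondegenerate zeros in $\C^\nu$ whenever $t$ is within $\varepsilon_0$ of $0$ or $1$. So $t(S)$ avoids these two discs. The values of $\theta$ for which $\gamma$ comes within $2\varepsilon$ of a given point of $t(S)$ thus lie in two intervals of length $O(\varepsilon/\varepsilon_0)$. Since $|S|$ is moderate, we can choose $\varepsilon$ and the grid so that $\gamma$ stays at distance at least $2\varepsilon$ from $t(S)$ with probability at least $7/8$. Assume this event and the event of Lemma~\ref{lem:tail}.

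Put $\rho_\omega(t)=\frac12\rho(z_\omega(t),t)\ge\varepsilon$. The Lipschitz property is clear from the definition of $\rho$. For each $s\in S$ with $t(s)$ finite, the integral of $|t-t(s)|^{-1}$ along $\gamma$ is $O(\log(1/\varepsilon))$. So (b) follows from Lemmas~\ref{lem:branch} and~\ref{lem:radius}.

On the disc of radius $2\rho_\omega(t)$ the branch $z$ consists of nondegenerate zeros. There the function
\[
\varphi=\log\max\{1,\ |z|,\ |\det DH(z)|^{-1}\}
\]
is subharmonic and at most $\log\kappa$. Averaging over discs of radius $\varepsilon$ shows that $\varphi\le\beta+1$ on the disc of radius $\rho_\omega(t)$. By Cramer's rule, (a) holds with a moderate $R$.

Finally, truncate the $u_{\alpha,r}$ after $\poly$ bits. This leaves $H_0$ and $H_1$ unchanged. If enough bits are kept, Lemma~\ref{lem:newton} applies to the truncated system at every point $z$ of the branches above, with $y=z$ and $A=DH_t(z)^{-1}$. It yields holomorphic $2R$-regular branches over the same discs. They fit together along $\gamma$ by uniqueness. We keep the functions $\rho_\omega$ and replace $R$ by $2R$.
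\end{proof}

\section{Computing critical points}\label{sec:computing}

Let $R$ and $\varepsilon$ be as in Proposition~\ref{prop:steps}, with $R$ at least the bound of Proposition~\ref{prop:start}. We take both to depend only on $b$. Let $H$ be the truncated homotopy, and put $R'=8R$. In the next lemma $f$ is any instance of size at most $b$.

\begin{lemma}\label{lem:step}
Let $t$ and $t+h$ be points of bit length $\poly$ on one segment of $\gamma$. Let $z$ be a zero of $H_t$, represented as in Lemma~\ref{lem:newton} with the bound $R'$. There is a test, using $\poly$ operations, with two properties.
\begin{enumerate}
\item[(a)] If it accepts, then $z$ continues along $[t,t+h]$ through nondegenerate zeros. The test returns a pair representing the endpoint, again with the bound $R'$, whose bit length is at most a fixed polynomial in $b$.
\item[(b)] It accepts if $z$ extends to a holomorphic family of $R$-regular zeros on the open disc of radius $2|h|$ about $t$.
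\end{enumerate}
\end{lemma}
\begin{proof}
Let $M$ and $\eta$ be as in Lemma~\ref{lem:newton} for $R'$, uniformly for parameters in the disc of radius $2$. Let $z(\tau)$ be the germ with $H_{t+h\tau}(z(\tau))=0$ and $z(0)=z$. For a power series in $\tau$, let $\|\cdot\|_1$ be the sum of the norms of its coefficients. Fix a large $N\le\poly$. We compute polynomials $y(\tau)$ and $A(\tau)$ with dyadic coefficients that approximate the Taylor polynomials of degree $N$ of $z(\tau)$ and of $DH_{t+h\tau}(z(\tau))^{-1}$, with error at most $2^{-N}$ in $\|\cdot\|_1$.

To see that this takes $\poly$ operations, consider the germ $z_\zeta(\tau)$ defined by $H_{t+h\tau}(z_\zeta(\tau))=H_t(\zeta)$ and $z_\zeta(0)=\zeta$. The zero $z$ is $2R'$-regular. By Lemma~\ref{lem:newton} there is a moderate $M'$ such that this germ and its inverse Jacobian are holomorphic and bounded by $M'$ for $|\zeta-z|,|\tau|\le1/M'$. By Cauchy's estimates it suffices to take for $\zeta$ an approximation of $z$ to $N\poly$ bits. The first $N$ coefficients then follow from the usual recursion in exact arithmetic. Its only divisions are by $\det DH_t(\zeta)$, which occurs to a power $O(N)$, so bit lengths stay polynomial. We round at the end.

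The test checks the four inequalities
\[
\|y\|_1\le R',\qquad\|A\|_1\le R',\qquad\|I-A\,DH_{t+h\tau}(y)\|_1\le\tfrac14,\qquad\|H_{t+h\tau}(y)\|_1\le\frac\eta{2R'},
\]
using rational upper bounds that exceed the left sides by a factor of at most two. If it accepts, then \eqref{eq:test} holds for all $|\tau|\le1$. This gives a continuous family of nondegenerate zeros. It starts at $z$ by uniqueness, since $2^{-N}\le\eta$, and $(y(1),A(1))$ represents its endpoint. This proves (a).

In the situation of (b), the $p$-th coefficients of both true series have norm at most $R2^{-p}$. So $\|y\|_1$ and $\|A\|_1$ are at most $2R+1$, and $y$ and $A$ are within $(2R+1)2^{-N}$ of the true series. The norm $\|\cdot\|_1$ is submultiplicative, and both residuals vanish for the true series. Hence the residuals are at most $2^{-N}$ times a moderate factor that does not depend on $N$. For large $N\le\poly$ the test accepts.
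\end{proof}

\begin{theorem}\label{thm:main}
There is a randomized algorithm with the following properties. Its input is an instance $f$ of size at most $b$, with positive multi-degree bounds of algebraic degree $\delta>0$. It uses $\delta\,b^{O(1)}$ operations and working memory $b^{O(1)}$.
\begin{enumerate}
\item[(a)] It either reports failure or certifies that $F$ has exactly $\delta$ zeros, all nondegenerate. In the second case it lists them with error at most $2^{-b}$ and marks the real ones.
\item[(b)] If $f$ is $2^b$-regular, it fails with probability at most $2^{-b}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Compute $\delta$ by listing the labels, and draw $U$ and $\gamma$. For each label, follow the zero from Proposition~\ref{prop:start} along $\gamma$. At each point try steps of $1,\frac12,\frac14,\dots$ times the current segment, shortened if they overshoot its end. Take the first step that Lemma~\ref{lem:step} accepts. Give up if a step of length at most $\varepsilon/2$ is rejected.

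In the event of Proposition~\ref{prop:steps}, every step of length at most $\rho_\omega(t)/2$ is accepted. So we never give up, and every step but the last on a segment has length at least $\rho_\omega(t)/4$. By the Lipschitz property such a step contributes at least $1/5$ to $\int_\gamma|dt|/\rho_\omega$. The total number of steps is therefore at most $\delta\poly$. We also give up if this bound is exceeded. A run thus costs $\delta\poly$ operations, and under the hypothesis of (b) it succeeds with probability at least $3/4$. Up to $b$ independent runs give (b).

Suppose that a run succeeds, with no hypothesis on $f$. We have then followed $\delta$ paths of nondegenerate zeros with distinct starting points. Their endpoints are distinct, and by Lemma~\ref{lem:complete} they are all the zeros of $F$. Each endpoint $z$ is $2R'$-regular, and $\bar z$ is also a zero. So either $z=\bar z$ or $1/|z-\bar z|$ is moderate, and $\poly$ bits decide which is the case.

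The paths are followed one at a time, so the memory is $\poly$. To print nothing in a failed run, we first run silently and then repeat a successful run with the same random bits.
\end{proof}

\section{Global minimizers}\label{sec:global}

We now remove the regularity hypothesis by perturbing $f$. The perturbation has to be real, and it has to preserve the form of a Lagrange system, so Lemma~\ref{lem:tail} does not apply. Instead we relate the condition number to the distance from a discriminant, in the manner of \cite{BC}. Here $\delta$ may be zero.

\begin{proposition}\label{prop:perturb}
Let $f$ have size at most $b$. With $\poly$ bit operations one can draw formulas for rational polynomials $p_0,\dots,p_m$, of multi-degrees at most $d_0,\dots,d_m$ and with coefficients of absolute value at most $2^{-b}$, such that $f'=f+p$ has size $\poly$ and the following holds with probability at least $1-2^{-b}$.
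\begin{enumerate}
\item[(a)] The gradients of $f'_1,\dots,f'_m$ are independent at each of their common zeros in $\C^n$.
\item[(b)] The instance $f'$ has exactly $\delta$ critical points, and it is $R$-regular for a moderate $R$.
\end{enumerate}
The $p_j$ are independent, and the law of $p_j$ depends only on $b$, $d_j$ and $n_1,\dots,n_k$.
\end{proposition}
\begin{proof}
Let $p_j$ be a linear combination of the polynomials $\ell_c^{\,d_j}$ and $x_{i,l}\,\ell_c^{\,d_j-e_i}$, for $0\le c\le n$, all $i$ and all $l\ge1$. For fixed $c$ these give all affine functions on $\{\ell_{1,c}=\dots=\ell_{k,c}=1\}$. Collect the coefficients in a vector $v\in\C^Q$, where $Q=(m+1)(n+1)^2$. Write $f^v$ and $F^v$ for the perturbed instance and its Lagrange system.

\emph{The discriminant.} For $I\subset\{1,\dots,k\}$ let $\Lambda_{c,I}$ be the affine space on which $\ell_{i,c}=1$ for all $i$ and $x_{i,0}=0$ for $i\in I$. Call $v$ \emph{bad} in two cases. The first is that $F^v$ has a degenerate zero in $\C^\nu$. The second is that, for $J=\{1,\dots,m\}$ or $J=\{0,\dots,m\}$, the homogenized $f^v_j$ with $j\in J$ have a common zero on some $\Lambda_{c,I}$ at which their differentials along $\Lambda_{c,I}$ are dependent.

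The bad set has measure zero by Sard's theorem. In the first case vary the linear terms of $f_0$ and the constant terms of the constraints, which translates $F^v$ by an arbitrary vector. In the second case vary the coefficients of the $\ell_c^{\,d_j}$. The bad set is a union of moderately many projections of varieties, each defined by $\poly$ equations of degree $\poly$. By the B\'ezout inequality \cite{He} its closure has moderate degree. So it lies in a hypersurface $\Pi=0$ of degree at most a moderate number $\Delta$.

\emph{The distance.} Choose a moderate $1/\sigma$ such that $|v|\le\sigma$ makes all coefficients of the $p_j$ at most $2^{-b}$. Draw the entries of $v$ uniformly from $\{\sigma/N,2\sigma/N,\dots,\sigma\}$, where $\sigma$ and $N$ are powers of two. Let $\Psi\ne0$ have degree at most $\Delta$, let $\partial$ be a partial derivative, and let $W>0$. By the Schwartz--Zippel lemma, $\Psi(v)=0$ with probability at most $\Delta/N$. Otherwise $|\partial\Psi(v)|\le W|\Psi(v)|$, unless the relevant entry of $v$ is within $\Delta/W$ of a root of the univariate restriction of $\Psi$. Hence
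\[
\Pr\bigl[\Psi(v)=0\ \text{ or }\ |\partial\Psi(v)|>W|\Psi(v)|\bigr]\le\frac{2\Delta}N+\frac{2\Delta^2}{W\sigma}.
\]
Apply this to $\Pi$ and its nonzero derivatives of all orders, of which there are at most $(\Delta+1)^Q$. For suitable moderate $N$ and $W$, with probability at least $1-2^{-b}$, we have $\Pi(v)\ne0$ and every derivative of order $q$ is at most $W^q|\Pi(v)|$ in absolute value at $v$. Taylor's formula then gives $|\Pi(v+v')/\Pi(v)-1|\le e^{QW|v'|}-1$. So $v$ has distance at least $\vartheta=1/(2QW)$ from the bad set. We can take $\sigma$, $N$ and $W$ to depend only on $b$. Assume this event. Then (a) holds.

\emph{Zeros near infinity.} In the rest of the proof, $O(\cdot)$ hides moderate factors. Write $f_j$ for the homogenization of $f_j^v$, and put $\cL=\sum_{j=0}^m\lambda_jf_j$. Consider a zero $(x,\lambda)\in B_{(c,j^*)}$ of $F^v$ on $P$. At this zero Euler's relation reads
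\[
x_{i,0}\,\frac{\partial\cL}{\partial x_{i,0}}=d_{0,i}\,\lambda_0f_0\qquad(i=1,\dots,k).
\]
Suppose that one of $\lambda_0,x_{1,0},\dots,x_{k,0}$ has absolute value at most $h^2$, where $0<h<1$. Then both sides are $O(h^2)$ for every $i$.

Let $I=\{i:|x_{i,0}|\le h\}$. Let $J=\{1,\dots,m\}$ if $|\lambda_0|\le h$, and $J=\{0,\dots,m\}$ otherwise. Then $\partial\cL/\partial x_{i,0}=O(h)$ for $i\notin I$, and $f_j(x)=O(h)$ for $j\in J$. Move $x$ by $O(h)$ to a point $x'\in\Lambda_{c,I}$. This is possible because $I$ is empty when $c=0$. At $x'$ the values $f_j$ with $j\in J$ are $O(h)$, and so is the differential of $\sum_{j\in J}\lambda_jf_j$ along $\Lambda_{c,I}$.

We cancel the values by adding multiples of $\ell_c^{\,d_j}$. Since $\lambda_{j^*}=1$, we have $j^*\in J$, and we cancel the differential by adding to $f_{j^*}$ an affine function of the chart that vanishes at $x'$. This changes $v$ by $O(h)$ and makes it bad. For a suitable moderate $1/h$ this contradicts the distance $\vartheta$. So all zeros of $F^v$ on $P$ lie in the standard chart and have moderate norm.

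\emph{Nearly degenerate zeros.} The polynomial $\Theta=\det DF^v$ has degree $q\le\poly$ and rational coefficients with a moderate common denominator. Let $z$ be a zero of $F^v$, so that $\Theta(z)\ne0$. We claim that $1/|\Theta(z)|$ is moderate. This is clear if $q=0$. Otherwise choose $y\in\{0,\dots,q\}^\nu$ at which the leading form $\Theta_q$ does not vanish. Then $1/|\Theta_q(y)|$ is moderate, and $\Theta(z+\tau y)$ has a root $\tau$ with $|\tau|^q\le|\Theta(z)/\Theta_q(y)|$.

If $|\tau|\le1$, then $F^v(z+\tau y)=O(|\tau|)$. Translating $F^v$ by the negative of this vector makes $z+\tau y$ a degenerate zero, so $\vartheta=O(|\tau|)$. In either case $1/|\tau|$ is moderate, which proves the claim. By Cramer's rule all zeros are $R$-regular for a moderate $R$. By \eqref{eq:top} there are $\delta$ of them.
\end{proof}

Let $V\subset\R^n$ be the feasible set of \eqref{eq:pop}. We say that the constraints have \emph{condition at most $2^b$} if we are given an integer $B\le2^b$ with two properties:
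\begin{itemize}
\item $V$ lies in the cube $|x|\le B$;
\item at every real point of this cube with $\max_{j\ge1}|f_j(x)|\le2^{-b}$, we have $|x|<B$, and the Jacobian of $(f_1,\dots,f_m)$ has a real right inverse of norm at most $2^b$.
\end{itemize}
This does not involve $f_0$. By compactness, it holds for all large $b$ whenever $V$ is compact and the constraints have independent gradients along $V$.

\begin{theorem}\label{thm:global}
Let $f$ have size at most $b$ and positive multi-degree bounds of algebraic degree $\delta$. Suppose that $V\ne\emptyset$ and that the constraints have condition at most $2^b$. A randomized algorithm, using $\delta\,b^{O(1)}$ operations and memory $b^{O(1)}$, achieves the following with probability at least $1-2^{-b}$. It computes $\min_Vf_0$ with error at most $2^{-b}$, and a rational point within $2^{-b}$ of some $x^*\in V$ with $f_0(x^*)\le\min_Vf_0+2^{-b}$.
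\end{theorem}
\begin{proof}
Let $1/h$ be a large moderate number, and let $O(\cdot)$ hide moderate factors that do not depend on $h$. Apply Proposition~\ref{prop:perturb} with $b$ replaced by a polynomial in $b$, so large that the $p_j$ and their first two derivatives are at most $h$ on a sufficiently large cube of moderate radius. Let $V'$ be the real feasible set of $f'$ in the cube $|x|\le B$.

At a point $x$ of $V$ or of $V'$, let $A$ be the right inverse provided by the hypothesis. Apply Lemma~\ref{lem:newton} to the other system of constraints, restricted to $x+A\,\C^m$. As all data are real, it gives a real zero within $O(h)$ of $x$. On the boundary of the cube we have $\max_{j\ge1}|f_j|>2^{-b}$. So the real zeros of both systems keep a distance from that boundary whose inverse is moderate and independent of $h$. For small $h$ it follows that $V$ and $V'$ have Hausdorff distance $O(h)$, and that $|\min_{V'}f_0'-\min_Vf_0|=O(h)$.

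A minimizer of $f'_0$ on $V'$ lies in the interior of the cube. By Proposition~\ref{prop:perturb}(a) it comes from a real critical point of $f'$. In particular $\delta>0$. Run Theorem~\ref{thm:main} on $f'$, with a polynomial parameter that bounds its size, the logarithm of its condition number and $\log(1/h)$. Among the real critical points in the cube, keep one with the smallest computed value. All errors are $O(h)$, and the two failure probabilities add up to at most $2^{-b}$.
\end{proof}

\begin{example}
On the unit sphere, an objective function of degree $d\ge2$ gives $\delta=2\sum_{p<n}(d-1)^p$. So the minimum of every such polynomial of size at most $b$ can be computed to $b$ bits with $(d-1)^{n-1}b^{O(1)}$ operations. For cubics this is $2^nb^{O(1)}$ bit operations, even if there are infinitely many critical points.
\end{example}

No smoothness is needed if approximate feasibility is enough. An equation can then be written as two inequalities. For $J\subset\{1,\dots,m\}$ let $\delta_J$ be the algebraic degree for the objective function $f_0$ and the constraints $f_j$, $j\in J$.

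\begin{theorem}\label{thm:ineq}
Let $f$ have size at most $b$ and positive multi-degree bounds. Suppose that $X=\{x\in\R^n:f_1,\dots,f_m\ge0\}$ is nonempty, and that $X^+=\{x\in\R^n:f_1,\dots,f_m\ge-2^{-b}\}$ lies in the cube $|x|\le2^b$. With
\[
b^{O(1)}\sum_{|J|\le n}(1+\delta_J)
\]
operations and memory $b^{O(1)}$ one can find, with probability at least $1-2^{-b}$, a rational point $x\in X^+$ with $f_0(x)\le\min_Xf_0+2^{-b}$.
\end{theorem}
\begin{proof}
Add $2^{-b-1}$ to each constraint. Then perturb all polynomials as in Proposition~\ref{prop:perturb}, with $b$ replaced by a large polynomial in $b$, and call the result $f'$. We can arrange that $|p_j|\le2^{-b-3}$ on the cube $|x|\le2^b+1$. By a union bound, we can also arrange that the conclusions of the proposition hold for all $2^m$ subsets $J$ with probability at least $1-2^{-b-1}$.

The part $X'$ of $\{f'_1,\dots,f'_m\ge0\}$ in this cube contains $X$. On $X'$ we have $f_j\ge-\frac58\,2^{-b}$ for $j\ge1$. So $X'\subset X^+$, and $X'$ avoids the boundary of the cube. A minimizer $x'$ of $f'_0$ on $X'$ satisfies $f_0(x')\le\min_Xf_0+2^{-b-2}$. The constraints that are active at $x'$ have independent gradients. Hence they form a set $J$ with $|J|\le n$, and $x'$ comes from a real critical point for $J$.

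Run Theorem~\ref{thm:main} for every $J$ with $|J|\le n$ and $\delta_J>0$, with enough precision and with total failure probability at most $2^{-b-1}$. Lemma~\ref{lem:labels} recognizes the sets with $\delta_J=0$. Among the rational approximations of real critical points that lie in $X^+$, return one with the least value of $f_0$. The approximation of $x'$ is among the candidates.
\end{proof}

It remains to show that the exponent of $\delta$ is the right one. The reduction from communication complexity in part (a) is the method of Aaronson and Wigderson \cite{AW}.

\begin{proposition}\label{prop:lower}
Let $\epsilon>0$, and consider randomized algorithms for the task of Theorem~\ref{thm:global}.
\begin{enumerate}
\item[(a)] There is a family of instances with $b=O(n)$ and $\delta=2^n$ for which every algorithm that accesses $f$ only by evaluations needs $\delta/b^{O(1)}$ of them in the worst case.
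\item[(b)] Under the randomized strong exponential time hypothesis, no algorithm that is given all terms of $f$ runs in time $\delta^{1-\epsilon}$ times a polynomial in $b$ and the input length.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $k=1$ and the $n$ constraints $x_l^2-x_l=0$. Then $V=\{0,1\}^n$, and $\delta=2^n$ for every degree of $f_0$. The constraints have condition at most $2^b$ for all $b\ge3$. If $f_0$ takes integer values on $V$, the output determines $\min_Vf_0$.

(a) Suppose that two players hold subsets $A_1,A_2\subset\{0,1\}^n$. Let $\chi_1$ and $\chi_2$ be the multilinear extensions of their indicator functions, and put $f_0=-\chi_1-\chi_2$. This instance has size $O(n)$, and its minimum is $-2$ exactly if the subsets meet. The players can simulate an evaluation by exchanging $n^{O(1)}$ bits. Deciding with bounded error whether two subsets of a set of $2^n$ elements meet takes $\Omega(2^n)$ bits of communication \cite{KS}.

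(b) The number of violated clauses of a $q$-CNF formula is a polynomial of degree at most $q$ on $\{0,1\}^n$. A faster algorithm would therefore decide $q$-SAT with bounded error in time $2^{(1-\epsilon/2)n}$, for every fixed $q$ and all large $n$. The hypothesis says that this is impossible.
\end{proof}

\paragraph{Outlook}
We have not tried to minimize the exponent of $b$, and the working precision in the proofs is far larger than one would use in practice. Positivity of the multi-degrees is what makes $\cE$ globally generated. An extension to the sparse problems of \cite{LMRa} would need analogues of Lemmas~\ref{lem:cover}, \ref{lem:compare} and~\ref{lem:labels} on other toric varieties. We also do not know whether a deterministic algorithm can achieve the same bounds.

\end{document}
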